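\documentclass[3p,10pt,times,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,enumitem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newproof{pf}{Proof}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BV}{\mathrm{BV}}

\begin{document}

\begin{frontmatter}

\title{A short proof of consistency and joint asymptotic normality\\ for doubly-nonparametric generalized additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given that the estimated mean curves and response distribution in a doubly-nonparametric generalized additive model are consistent, jointly asymptotically normal and asymptotically independent. Consistency is read off from the lower semicontinuity of relative entropy. The score equations are then linearized using only the law of large numbers and the orthogonality of least-squares residuals. A central limit theorem is needed just once, at the true parameter.
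\end{abstract}

\end{frontmatter}

\section{Introduction}

Generalized additive models \citep[GAMs,][]{HT1990} describe the mean of a response through a link function and a sum of smooth curves, and take its conditional distribution from a named exponential family. \citet{HZ2016} remove the need to name the family. They write every conditional distribution as an exponential tilt of one unknown distribution $F$, and estimate $F$ together with the spline coefficients $\beta$ by penalized empirical likelihood. Their main result, Proposition 1, says that this estimator is consistent and that its two components have independent Gaussian limits.

Several other results are closely related. The tilt representation is due to \citet{RG2009}, who treat responses with finite support. \citet{Huang2014} allows general responses, derives the score operator for $F$ and obtains the unpenalized form of the proposition. The orthogonality of $\beta$ and $F$ is the subject of \citet{HR2017}, and \citet{FH2016} give a consistency theorem for time series.

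Huang and Zhang prove their proposition in an online supplement, using the methods of \citet{Huang2014}. Neither proof was available to the present author. The comparison made here is therefore with the standard treatment of the infinite system of score equations that their paper sets up \citep[Section 25.12]{V1998}. That treatment has four parts: consistency in norm, a Donsker property for the scores over an infinite-dimensional neighbourhood of the truth, calculation of the derivative of the expected score, and inversion of that derivative, usually by Fredholm theory. The work is made heavier in this model by the implicit dependence of the tilts on $F$.

This paper replaces each part by a short argument.
\begin{enumerate}
\item The log-likelihood is a continuous function minus a relative entropy. Semicontinuity gives existence and weak consistency without any bound on the fitted masses, and weak consistency is all that the rest of the proof uses.
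\item The discontinuous part of the score does not depend on the parameter. Difference quotients of the score are therefore equicontinuous, and the law of large numbers controls them.
\item The score for $F$ is orthogonal to affine functions of the response, and the logarithm of a tilt is affine. The change in the tilts thus cancels to first order and never has to be computed.
\item The tilts are bounded above and below, so the Riesz representation theorem solves the information equation.
\end{enumerate}

These devices have classical sources. The first combines the compactness argument of \citet{W1949} with a comparison against a version of the truth carried by the data, as in \citet{M1994}. The second follows the parametric argument of \citet{C1946}. The third exploits the orthogonality found in the papers above, and a lower bound on a joint density is used much as in the fourth by \citet{BRW1991}. The contribution is to show that together they give a complete proof. No result about the model is quoted, and the three general facts that are cited are stated in the Appendix.

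\section{Model and method}

\subsection{Exponential tilts}

For a distribution $F$ on a bounded interval $[L,U]$, write $Fh=\int h\,dF$, $F(r)$ for the distribution function and $F\{y\}$ for the mass at $y$. Let $\kappa_F(t)=\log\int e^{ty}dF(y)$. If $F$ is nondegenerate, $\kappa_F'$ increases strictly from the lower end of the support to the upper end. For $m$ strictly between these ends, define $\theta=\theta(m,F)$ by $\kappa_F'(\theta)=m$, and put
\[
b(m,F)=\kappa_F(\theta),\qquad V(m,F)=\kappa_F''(\theta),\qquad p_{m,F}(y)=e^{\theta y-b}.
\]
The distribution $T_mF$ with density $p_{m,F}$ relative to $F$ is the unique tilt of $F$ with mean $m$, and its variance is $V$. Since $\partial_m\theta=1/V$ and $\partial_m b=m/V$,
\begin{equation}
\partial_m\log p_{m,F}(y)=(y-m)/V. \label{eq:dm}
\end{equation}
Under $T_mF$, the least-squares line of a function $h(y)$ on $y$ is $e_h+s_h\,(y-m)$, where
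\[
e_h(m,F)=F(h\,p_{m,F}),\qquad s_h(m,F)=(e_{yh}-m\,e_h)/V .
\]

\subsection{Doubly-nonparametric GAMs}

Let $Z=B(X)\in\mathbb{R}^{Kd}$ collect $K$ fixed spline basis functions of each of $d$ covariates. Let $\mu$ be the inverse link and $m_\beta(z)=\mu(\beta^Tz)$. The model says that, given $X$, the response $Y$ has distribution $T_{m_\beta(Z)}F$. Its density relative to $F$ is written $f_{\beta,F}(z,y)=p_{m_\beta(z),F}(y)$. The data are independent copies of $(Z,Y)$ generated under $(\beta_*,F_*)$. Their common law is $\PP$ and their empirical law is $\PP_n$.

The penalized log-likelihood is
\begin{equation}
\ell_{n\lambda}(\beta,F)=\frac1n\sum_{i=1}^n\big[\log F\{Y_i\}+\log f_{\beta,F}(Z_i,Y_i)\big]-\frac12\beta^TP_\lambda\beta , \label{eq:lik}
\end{equation}
with $P_\lambda=\mathrm{diag}(\lambda_1D,\ldots,\lambda_dD)$ for a fixed symmetric positive semi-definite matrix $D$. Put $\lambda=\max_j\lambda_j$. The value of (\ref{eq:lik}) is $-\infty$ if a required tilt does not exist, and local maximizers are understood to have finite likelihood. Restricting $F$ to the observed responses gives the finite optimization problem of \citet{HZ2016}.

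Each summand in (\ref{eq:lik}) is the logarithm of $(T_{m_\beta(Z_i)}F)\{Y_i\}$, so \emph{tilting $F$ does not change the likelihood}. As in \citet{RG2009}, $F$ is identified by confining it to the class $\mathcal F$ of distributions on $[L,U]$ with a prescribed mean $\bar m$. It is also understood that $\beta_*$ is identified, meaning that $m_\beta(Z)=m_{\beta_*}(Z)$ almost surely only for $\beta=\beta_*$. Since $\mu$ is one-to-one, this is automatic whenever the covariance matrix $W_\beta$ in the proposition exists.

\section{Asymptotic theory}

Two distances between distributions are used:
\[
\|F-G\|=\sup_r|F(r)-G(r)|,\qquad w(F,G)=\int_L^U|F(r)-G(r)|\,dr\le (U-L)\|F-G\| .
\]
The first is the norm of $l^\infty(\mathcal H_L)$, where $\mathcal H_L=\{I(y\le r):L\le r\le U\}$, and local maxima refer to it. The second metrizes weak convergence, under which the distributions on $[L,U]$ form a compact set. Let $\|h\|_{\BV}$ be the supremum norm of $h$ plus its total variation. Integration by parts gives
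\begin{equation}
|(F-G)h|\le\|h\|_{\BV}\,\|F-G\|,\qquad |(F-G)h|\le \mathrm{Lip}(h)\,w(F,G). \label{eq:parts}
\end{equation}

With $m=m_\beta(z)$, the scores of \citet{Huang2014}, which are rederived in Section \ref{sec:score}, are
\[
S_{\beta,F}(z,y)=\frac{y-m}{V(m,F)}\,\mu'(\beta^Tz)\,z,\qquad
A_{\beta,F}h(z,y)=h(y)-e_h(m,F)-s_h(m,F)(y-m).
\]
The second is a least-squares residual, so
\begin{equation}
\int l(y)\,A_{\beta,F}h(z,y)\,f_{\beta,F}(z,y)\,dF(y)=0\quad\text{for every $z$ and every affine function $l$.} \label{eq:orth}
\end{equation}
At the true parameter the subscripts on $f$, $S$ and $A$ are dropped. Note that $\PP S=0$ and $\PP Ah=0$, and put
\[
\mathcal I=\PP SS^T=E\left\{\frac{\mu'(\beta_*^TZ)^2\,ZZ^T}{V(m_{\beta_*}(Z),F_*)}\right\}.
\]

\begin{pro}[Consistency and joint asymptotic normality]
Let conditions A1--A3 of the Appendix hold.
\begin{enumerate}
\item[(a)] If $\lambda=o(1)$, there are estimators $(\hat\beta,\hat F)$ such that, with probability one, $\hat\beta\to\beta_*$, $\hat F\to F_*$ weakly, and for all large $n$ the pair is a local maximizer of (\ref{eq:lik}) with $\hat F$ carried by the observed responses.
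\item[(b)] If $\lambda=o(n^{-1/2})$ and $W_\beta=\mathcal I^{-1}$ exists, then
\[
\sqrt n\,(\hat\beta-\beta_*,\ \hat F-F_*)\to(G_\beta,G_F)
\]
in distribution in $\mathbb{R}^{Kd}\times l^\infty(\mathcal H_L)$. Here $G_\beta\sim N(0,W_\beta)$, and $G_F$ is a centred Gaussian process independent of $G_\beta$. Its covariance at the indicators with endpoints $r,r'$ is $W_F(r,r')=\PP(Ah_r\,Ah_{r'})$, with $h_r$ as in Lemma \ref{lem:inv}.
\end{enumerate}
\end{pro}

The proof of (b) applies to every sequence of local maximizers in $\mathbb{R}^{Kd}\times\mathcal F$ that converges to $(\beta_*,F_*)$ in probability, with the weak topology on $\mathcal F$.

\section{Proof of Proposition 1}

Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the true model.

\subsection{Preliminaries}

\begin{lem}\label{lem:tilt}
There are $\varepsilon>0$ and a compact interval $\mathcal M$, containing $\bar m$ and every $m_\beta(z)$ with $|\beta-\beta_*|\le\varepsilon$, such that the following hold on $\mathcal M\times\mathcal N$. Here $\mathcal N$ is the set of all distributions on $[L,U]$, of any mean, with $w(F,F_*)\le\varepsilon$.
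\begin{enumerate}
\item[(i)] The functions $\theta$, $b$, $V$ and $1/V$ are well defined, bounded, and Lipschitz for $|m-m'|+w(F,F')$.
\item[(ii)] The functions $1/V$, $e_h$, $s_h$ and their derivatives in $m$ are bounded and Lipschitz for $|m-m'|+\|F-F'\|$, uniformly over $\|h\|_{\BV}\le1$.
\end{enumerate}
\end{lem}

\begin{pf}
(i) Let $y_-$ and $y_+$ be the ends of the support of $F_*$. A distribution on $[y_-,y_+]$ with mean $m$ has variance at most $(m-y_-)(y_+-m)$, so A3 keeps the true means away from both ends. For small $\varepsilon$ we can therefore take $\mathcal M\subset(y_-,y_+)$. Choose $\tau$ so that, for $F=F_*$,
\[
\kappa_F'(-\tau)<\min\mathcal M,\qquad \kappa_F'(\tau)>\max\mathcal M,\qquad \min_{|t|\le\tau}\kappa_F''(t)>c .
\]
For $|t|\le\tau$, the integrals $F(y^ke^{ty})$, $k=0,1,2$, are bounded and, by (\ref{eq:parts}), Lipschitz in $t$ and in $F$ for $w$. The first is bounded away from zero. Hence $\kappa_F(t)$, $\kappa_F'(t)$ and $\kappa_F''(t)$ are bounded and Lipschitz too, and the three inequalities persist on $\mathcal N$ for small $\varepsilon$. So $\theta$ exists and lies in $[-\tau,\tau]$. With $\theta'=\theta(m',F')$,
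\[
c\,|\theta-\theta'|\le|\kappa_F'(\theta)-\kappa_F'(\theta')|\le|m-m'|+C\,w(F,F').
\]
The claims for $b$, $V$ and $1/V$ follow by composition.

(ii) By (i) and (\ref{eq:parts}), $e_h=F(h\,p_{m,F})$ is bounded and Lipschitz. We have $V=e_{y^2}-m^2$ and, by (\ref{eq:dm}), $\partial_me_h=s_h=(e_{yh}-me_h)/V$. Every function listed is thus a polynomial in the bounded Lipschitz functions $m$, $1/V$, $e_h$, $e_{yh}$, $e_{y^2h}$, $e_{y^2}$ and $e_{y^3}$. \qed
\end{pf}

In particular, $c\le f\le C$, and $f$ is uniformly Lipschitz in $y$. The same is then true of
\[
a(y)=E f(Z,y),\qquad L\le y\le U,
\]
which is the density relative to $F_*$ of the marginal law $Q$ of $Y$.

Apply the strong law of large numbers to a countable dense set of continuous functions on the compact set $\mathcal Z\times[L,U]$ of A1. By the Arzel\`a--Ascoli theorem, with probability one,
\begin{equation}
\sup_{\psi\in\Psi}|(\PP_n-\PP)\psi|\to0\quad\text{for every uniformly bounded, equicontinuous family }\Psi. \label{eq:lln}
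\end{equation}

\subsection{Consistency}

The set $\Theta=\{|\beta-\beta_*|\le\varepsilon\}\times(\mathcal N\cap\mathcal F)$ is compact when distributions carry the weak topology. The map $F\mapsto F\{y\}$ is upper semicontinuous and $\log f_{\beta,F}(z,y)$ is jointly continuous, so $\ell_{n\lambda}$ attains its maximum on $\Theta$. Let $(\hat\beta,\hat F)$ be a maximizer, chosen measurably by fact F3 of the Appendix. Fix a sample path on which (\ref{eq:lln}) holds.

Let $Q_n$ be the empirical law of the responses and $\KL$ the relative entropy. Up to a term free of the parameters, $\ell_{n\lambda}$ equals
\[
M_n(\beta,F)=\PP_n\log f_{\beta,F}-\KL(Q_n,F)-\tfrac12\beta^TP_\lambda\beta .
\]
Put $M(\beta,F)=\PP\log f_{\beta,F}-\KL(Q,F)$. Along any convergent sequence of parameters, the first term of $M_n$ tends to the first term of $M$ at the limit, and the penalty tends to zero.

Compare $\hat F$ with the distribution $d\tilde F_n=a^{-1}dQ_n/Q_n(a^{-1})$. Since $a$ is positive and continuous and $Q(a^{-1})=1$, we have $\tilde F_n\to F_*$ weakly and
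\[
\KL(Q_n,\tilde F_n)=Q_n\log a+\log Q_n(a^{-1})\to Q\log a=\KL(Q,F_*).
\]
The tilt $T_{\bar m}\tilde F_n$ has the same likelihood as $\tilde F_n$ and also tends to $F_*$, by Lemma \ref{lem:tilt}(i). Thus $(\beta_*,T_{\bar m}\tilde F_n)\in\Theta$ for large $n$, and
\[
M_n(\hat\beta,\hat F)\ge M_n(\beta_*,\tilde F_n)\to M(\beta_*,F_*).
\]
By lower semicontinuity of $\KL$ (fact F1), every limit point $(\beta,F)$ of the maximizers satisfies $M(\beta,F)\ge M(\beta_*,F_*)$. In particular $\KL(Q,F)$ is finite, so $F_*\ll F$, and
\[
0\ge M(\beta_*,F_*)-M(\beta,F)=\PP\log\left(\frac{f}{f_{\beta,F}}\frac{dF_*}{dF}\right)=\KL(\PP,\PP_{\beta,F}),
\]
where $\PP_{\beta,F}$ is the law of $(Z,Y)$ under $(\beta,F)$ with the true covariate distribution. Hence $\PP_{\beta,F}=\PP$. Equality of the conditional means gives $\beta=\beta_*$. Equality of the conditional laws makes $F$ a tilt of $F_*$, and both have mean $\bar m$, so $F=F_*$.

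By compactness, $(\hat\beta,\hat F)\to(\beta_*,F_*)$. For large $n$ the maximizer is therefore interior to $\Theta$ in $\mathbb{R}^{Kd}\times\mathcal F$, and so is a local maximizer.

\subsection{The score equations}\label{sec:score}

Let hats denote evaluation at a local maximizer with $|\hat\beta-\beta_*|<\varepsilon$ and $w(\hat F,F_*)<\varepsilon$. Then
\begin{equation}
\PP_n\hat S=P_\lambda\hat\beta,\qquad \PP_n\hat Ah=0\quad\text{for all bounded Borel }h. \label{eq:score}
\end{equation}
The first equation follows from (\ref{eq:dm}). For the second, normalize $e^{th}d\hat F$ and tilt it to mean $\bar m$. This gives $F_t\in\mathcal F$ with $\|F_t-\hat F\|\to0$ as $t\to0$. The density of $T_mF_t$ relative to $T_m\hat F$ is $\exp(th+l_t)$, with $l_t$ affine and $l_0=0$. The constraints of mass one and mean $m$ determine $l_t$, which is differentiable in $t$ by the implicit function theorem because $V>0$. Differentiating the constraints at $t=0$ shows that $h+\dot l_0$ is orthogonal to $1$ and $y$ under $T_m\hat F$, so it is the least-squares residual of $h$. The derivative of $\ell_{n\lambda}(\hat\beta,F_t)$ at zero is therefore $\PP_n\hat Ah$, and it must vanish.

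Written out, the second equation says that $dQ_n=\hat a\,d\hat F$, where
\[
\hat a(u)=\PP_n\big[\hat f(Z,u)\{1+(Y-\hat m)(u-\hat m)/\hat V\}\big].
\]
For the estimator constructed above, consistency and (\ref{eq:lln}) give $\hat a\to a\ge c$ uniformly. So $\hat F$ eventually has no mass outside the sample, which completes the proof of (a).

\subsection{Joint asymptotic normality}

Define the information operator at every point $y\in[L,U]$ by
\[
\sigma h(y)=E\{f(Z,y)\,Ah(Z,y)\}.
\]
For $(\beta,F)\in\Theta$, put $\delta=|\beta-\beta_*|+\|F-F_*\|$ and $\rho=|\beta-\beta_*|+w(F,F_*)$, so that $\rho=O(\delta)$.

\begin{lem}\label{lem:lin}
There are random variables $\gamma_n\to0$ almost surely such that, uniformly over $\Theta$ and $\|h\|_{\BV}\le1$,
\begin{align*}
\PP_nS_{\beta,F}&=\PP_nS-\mathcal I(\beta-\beta_*)+O\{(\gamma_n+\rho)\delta\},\\
\PP_nA_{\beta,F}h&=\PP_nAh-(F-F_*)(\sigma h)+O\{(\gamma_n+\rho)\delta\}.
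\end{align*}
\end{lem}

\begin{pf}
\emph{Sampling error.} The term $h(y)$ cancels from $A_{\beta,F}h-Ah$. This difference, and each coordinate of $S_{\beta,F}-S$, is thus a sum of at most two terms $\psi_{\beta,F}-\psi_{\beta_*,F_*}$, where
\[
\psi_{\beta,F}(z,y)=q(\beta,z,y)\,u(m_\beta(z),F),\qquad u\in\{1/V,\ e_h,\ s_h\},
\]
and $q$ is a fixed function that is continuous together with $\partial_\beta q$. Write
\[
\psi_{\beta,F}-\psi_{\beta_*,F_*}=q\,\{u(m_\beta,F)-u(m_\beta,F_*)\}+(\beta-\beta_*)^T\int_0^1\partial_\beta\psi_{\beta_*+t(\beta-\beta_*),F_*}\,dt .
\]
By Lemma \ref{lem:tilt}(ii), the function $u(\cdot,F)-u(\cdot,F_*)$ and its derivative are $O(\delta)$. By the same lemma and A2, the gradients under the integral are uniformly bounded and equicontinuous in $(z,y)$. The quotients $(\psi_{\beta,F}-\psi_{\beta_*,F_*})/\delta$ with $\delta>0$ therefore form a family to which (\ref{eq:lln}) applies. Let $\gamma_n$ be the supremum in (\ref{eq:lln}) for this family. Replacing $\PP_n$ by $\PP$ in the two score differences then costs $O(\gamma_n\delta)$. It remains to evaluate $\PP S_{\beta,F}$ and $\PP A_{\beta,F}h$.

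\emph{Expected scores.} Conditioning on $Z$ and using A2 and Lemma \ref{lem:tilt}(i),
\[
\PP S_{\beta,F}=E\left\{\frac{m_{\beta_*}(Z)-m_\beta(Z)}{V(m_\beta(Z),F)}\,\mu'(\beta^TZ)Z\right\}=-\mathcal I(\beta-\beta_*)+O(\rho\delta).
\]
Next fix $z$ and regard all functions as functions of $y$. The conditional mean of $A_{\beta,F}h$ is
\[
F_*(fA_{\beta,F}h)=-(F-F_*)(fAh)+F(fA_{\beta,F}h)-(F-F_*)\{f\,(A_{\beta,F}h-Ah)\}.
\]
The function $l=\log(f/f_{\beta,F})$ is affine and $O(\rho)$, so $f=(1+l)f_{\beta,F}+O(\rho^2)$. By (\ref{eq:orth}), the middle term is $O(\rho^2)$. In the last term, $A_{\beta,F}h-Ah$ is affine with coefficients $O(\delta)$, so that term is $O(\rho\delta)$ by the second bound in (\ref{eq:parts}). Averaging over $z$ gives $\PP A_{\beta,F}h=-(F-F_*)(\sigma h)+O(\rho\delta)$. \qed
\end{pf}

\begin{lem}\label{lem:inv}
There are functions $h_r$, $L\le r\le U$, with $\|h_r\|_{\BV}\le C$ such that $(F-F_*)(\sigma h_r)=F(r)-F_*(r)$ for all $F\in\mathcal F$.
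\end{lem}

\begin{pf}
Let $\mathcal E$ be the orthogonal complement of the affine functions in $L^2(F_*)$. Let $g_r\in\mathcal E$ be $I(y\le r)$ minus its least-squares line under $F_*$, so that $\|g_r\|_{\BV}\le C$. Since $F-F_*$ annihilates affine functions, it suffices to solve $\sigma h_r=g_r$ on $[L,U]$.

Because $c\le f\le C$ and
\[
\PP(Ah)^2=E\min_{l\text{ affine}}\int\{h(y)-l(y)\}^2f(Z,y)\,dF_*(y),
\]
we have $c\,F_*h^2\le\PP(Ah)^2\le C\,F_*h^2$ on $\mathcal E$. So $\PP(Ah\,Ak)$ is an equivalent inner product on $\mathcal E$. The Riesz representation theorem gives $h\in\mathcal E$ with $F_*h^2\le C$ and $\PP(Ah\,Ak)=F_*(g_rk)$ for all $k\in\mathcal E$. Both sides vanish for affine $k$, so the identity holds for all $k\in L^2(F_*)$. By (\ref{eq:orth}), its left side is $F_*(k\,\sigma h)$. Hence $\sigma h=g_r$ almost everywhere under $F_*$.

To obtain equality at every point, write $\sigma h=ah-Rh$, where
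\[
Rh(y)=E\big[f(Z,y)\{e_h(m,F_*)+s_h(m,F_*)(y-m)\}\big],\qquad m=m_{\beta_*}(Z).
\]
The function $Rh$ depends only on the class of $h$ in $L^2(F_*)$. By the Cauchy--Schwarz inequality, $|e_h|+|s_h|\le C$, so the supremum and Lipschitz constant of $Rh$ are at most $C$. Put $h_r=(g_r+Rh)/a$. Then $\|h_r\|_{\BV}\le C$ and $h_r=h$ almost everywhere. Thus $Rh_r=Rh$, and $\sigma h_r=g_r$ everywhere. \qed
\end{pf}

Part (b) now follows. Evaluate Lemma \ref{lem:lin} at $(\hat\beta,\hat F)$ with $h=h_r$, and use (\ref{eq:score}) and Lemma \ref{lem:inv}. Since $\gamma_n+\hat\rho+\lambda=o_p(1)$, we obtain, uniformly in $r$,
\begin{equation}
\hat\beta-\beta_*=W_\beta(\PP_nS-P_\lambda\beta_*)+o_p(1)\,\hat\delta,\qquad
\hat F(r)-F_*(r)=\PP_nAh_r+o_p(1)\,\hat\delta . \label{eq:exp}
\end{equation}
Each of the three terms of $Ah_r$ is a fixed bounded function multiplied by a function of one real variable, either $Y$ or $m_{\beta_*}(Z)$. The latter functions have uniformly bounded $\BV$ norms, by Lemmas \ref{lem:tilt}(ii) and \ref{lem:inv}. Fact F2 therefore shows that $\sqrt n\,\PP_n(W_\beta S,Ah_r)$ converges in $\mathbb{R}^{Kd}\times l^\infty(\mathcal H_L)$ to a tight centred Gaussian limit $(G_\beta,G_F)$, with covariances $W_\beta\mathcal IW_\beta=W_\beta$ and $W_F$.

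Taking norms in (\ref{eq:exp}) gives $\{1-o_p(1)\}\hat\delta\le O_p(n^{-1/2}+\lambda)$. When $\lambda=o(n^{-1/2})$, the penalty term and both remainders in (\ref{eq:exp}) are thus $o_p(n^{-1/2})$, and Slutsky's lemma gives the stated convergence. Finally, $S$ is affine in $y$, so $\PP(S\,Ah_r)=0$ by (\ref{eq:orth}). The jointly Gaussian limits $G_\beta$ and $G_F$ are uncorrelated and hence independent. \qed

\section{Discussion}

Provided $W_\beta$ exists, expansion (\ref{eq:exp}) needs only $\lambda=o(1)$, so it gives slightly more than the proposition. Both estimators converge in norm at rate $O_p(n^{-1/2}+\lambda)$. If $\sqrt n\,P_\lambda$ tends to a finite matrix $P_\infty$, then $G_\beta$ acquires the mean $-W_\beta P_\infty\beta_*$, while $G_F$ and the independence are unchanged.

As in the original statement, the spline basis is fixed and the response is bounded. The argument relies on the compactness and the bounds $c\le f\le C$ that these provide, and it does not cover growing bases or unbounded responses.

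\section*{Appendix}

The regularity conditions are as follows.
\begin{enumerate}[label=A\arabic*.]
\item The response lies in a bounded interval $[L,U]$, and $Z=B(X)$ lies in a compact set $\mathcal Z$.
\item For some $\delta_1>0$, the derivatives $\mu'(\beta^Tz)$ and $\mu''(\beta^Tz)$ exist and are continuous on $\{|\beta-\beta_*|\le\delta_1\}\times\mathcal Z$. The radius $\varepsilon$ above is taken smaller than $\delta_1$.
\item The true conditional variance $V(m_{\beta_*}(z),F_*)$ is bounded away from zero on $\mathcal Z$.
\end{enumerate}
These follow from the conditions of \citet{HZ2016}, with the covariate space read as closed. Their A2 also restricts the range of $\mu$, and their A3 is imposed on a neighbourhood of the true parameter. Neither addition is needed here.

Three general facts were cited.
\begin{enumerate}[label=F\arabic*.]
\item For probability measures on a Polish space, let $\KL(G,F)=G\log(dG/dF)$ if $G\ll F$, and $\infty$ otherwise. Then $\KL$ is nonnegative, vanishes only when $G=F$, and is jointly lower semicontinuous under weak convergence \citep[Lemmas 1.4.1 and 1.4.3]{DE1997}.
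\item A class of functions on the real line with uniformly bounded supremum and variation is Donsker for every distribution. Sums, products and finite unions of uniformly bounded Donsker classes are Donsker \citep[Chapter 19, in particular Examples 19.11 and 19.20]{V1998}.
\item Let $\Theta$ be a compact metric space. A real Borel function on the product of a Polish space and $\Theta$ that is upper semicontinuous in its second argument has a maximizer over $\Theta$ that is Borel in the first \citep[Corollary 1]{BP1973}. This is applied to $\exp\ell_{n\lambda}$.
\end{enumerate}

\end{document}
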